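# Active Learning of Recursive Functions with Two Ultrametric Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freivalds and Zeugmann associated a class $\mathcal U_m$ of recursive functions with a projective plane of order $q$, where $m=q^2+q+1$. Nondeterministic learners need $q+1$ value queries for this class. They gave ultrametric learners with two queries for $q\le 4$ and left the general case open. We prove that *two queries suffice for every $q$* and that one query never does. Our learner is exact, has integer amplitudes, and uses no registers shared between computation paths. It also works for every other rule that selects a color from a two-coloring of $n$ points, which gives a gap of 2 versus $n$ queries. The learner need not halt outside the target class, and we prove that this is unavoidable. For learners that halt everywhere we obtain a gap of 1 versus $q+1$ on a subclass of $\mathcal U_m$. We also disprove the conjecture that deterministic learners need $m$ queries.

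## 1. Introduction

Inductive inference asks how a program for a recursive function can be found from finitely many of its values. In Gold's model [6] the values are supplied to the learner. In query learning, which goes back to Angluin [1], the learner chooses what to ask. We consider *value queries*: the learner names a number $x$ and is told $f(x)$. After finitely many queries it must stop with a program for $f$. Its cost on a class of functions is the largest number of queries it asks on a member of the class.

Let $\mathbb N=\{0,1,2,\dots\}$, let $\mathcal R$ be the set of recursive functions, and fix a Gödel numbering $\varphi$ (cf. Rogers [12]). A number $i$ is a *correct program* for $f$ if $\varphi_i=f$.

A *query inference machine* (abbr. QIM) is an algorithm acting on finite configurations, starting from a fixed one. In each configuration it performs an ordinary computation that depends on this configuration only. Then it asks a query and records the answer, or branches into finitely many successor configurations, or stops. A configuration in which it stops is a *leaf*. A leaf either outputs a number or aborts. Thus every function determines a tree of computation paths, and several paths may end in the same leaf.

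**Definition 1.** A QIM *halts on* $g$ if its tree on $g$ is finite and all the computations in it terminate. It is *total* if it halts on every $g\in\mathcal R$. It *works on a class $\mathcal U$ with $k$ queries* if it halts on every $f\in\mathcal U$ and no path on such an $f$ contains more than $k$ queries.

**Definition 2.** Let $M$ work on $\mathcal U$ with $k$ queries. Then $M$ *learns $\mathcal U$ nondeterministically* if, on every $f\in\mathcal U$, some path outputs a correct program and no path outputs an incorrect one. It learns $\mathcal U$ *with probability $\gamma$* if, in addition, its branchings carry probabilities and on every $f\in\mathcal U$ an output is reached with probability at least $\gamma$. It is *deterministic* if every branching has just one successor.

Freivalds [3] proposed *ultrametric* algorithms, in which $p$-adic amplitudes replace probabilities. Freivalds and Zeugmann [4, 5] used them for learning. Their main result [4, Theorem 9] is a two-query ultrametric learner for a class $\mathcal U_7$, built on the Fano plane, for which nondeterministic learners need three queries. They defined such a class $\mathcal U_m$ for every prime power $q$, with nondeterministic complexity $q+1$, and extended their construction to $q=3,4$. They asked whether ultrametric learners have any advantage for general $q$. We know of no later progress on this question.

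We show that the ultrametric complexity of $\mathcal U_m$ is exactly 2 for all $q$ and all primes $p$ (Theorems 4 and 5). It matters here whether a learner must be total, so we treat both conventions. The numbers of queries for $\mathcal U_m$ are as follows.

| | deterministic | nondeterministic | ultrametric |
|---|---|---|---|
| QIMs halting on $\mathcal U_m$ | $2q+1$ | $q+1$ | $2$ |
| total QIMs | $O(q\log q)$ | $q+1$ | $q+1$ |

The middle column is due to [4]. The first column disproves, under either convention, the conjecture in [4] that $m$ deterministic queries are necessary. Total ultrametric learners also have an unbounded advantage, though on other classes (Theorem 6). The distinction between the two conventions is familiar from bounded queries in recursion theory (cf. McNicholl [10]).

The closest work outside inductive inference concerns the nondeterministic degree and the rational degree of Boolean functions (cf. de Wolf [14]). Iyer et al. [7] separate rational degree from classical query complexity, unboundedly for partial functions and quadratically for functions defined everywhere. For the latter, Kothari, Kovacs-Deak, Wang and Yang [9] proved that the gap is at most polynomial. Our main theorem is not subject to this limit, since our learner *runs* the programs that it finds among the function values.

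The learner orders the candidates it obtains in this way, and a later candidate cancels the contribution of an earlier one. Such triangular arguments are known from recursive teaching (cf. Zilles et al. [15] and Samei et al. [13]). The additional difficulty here is that the existence of a second candidate is undecidable, while all paths must agree on the order without communicating and must halt.

## 2. $p$-adic Amplitudes and Ultrametric Learners

Let $p$ be a prime. A nonzero rational number $p^j u/v$, where $p$ divides neither $u$ nor $v$, has the *$p$-norm* $p^{-j}$, and $\|0\|_p=0$. The $p$-adic numbers are the completion of $\mathbb Q$ under this norm (cf. Koblitz [8]).

A machine specifies a $p$-adic number by a program that computes rational approximations of any prescribed accuracy. Sums and products of such numbers are computable, and being different from zero is semi-decidable. Our learners use only integers, so they work for all primes at once.

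**Definition 3.** A *$p$-ultrametric QIM* is a QIM which, at every branching, attaches $p$-adic *amplitudes* with sum 1 to the outgoing edges. The amplitude of a path is the product of the amplitudes on it. The *total amplitude* of a leaf is the sum of the amplitudes of the paths ending in it. The $p$-norm of this sum is the *$p$-probability* of the leaf.

Joining paths at inner nodes as well gives the directed acyclic graphs of [4]. By distributivity this does not change the total amplitudes of the leaves.

**Definition 4.** Let the $p$-ultrametric QIM $M$ work on $\mathcal U$ with $k$ queries. It *learns* $\mathcal U$ if for every $f\in\mathcal U$

1. some output leaf has nonzero total amplitude, and
2. every output leaf with nonzero total amplitude outputs a correct program for $f$.

It learns $\mathcal U$ *with $p$-probability $\gamma$* if, moreover, the $p$-probabilities of the output leaves always add up to at least $\gamma$. It learns $\mathcal U$ *exactly* if on every $f\in\mathcal U$ one output leaf has total amplitude 1 and all other leaves have total amplitude 0.

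Exact learning implies learning with $p$-probability 1. As in the proof of [4, Theorem 9], a leaf of total amplitude 0 produces no result.

**Comment.** The ultrametric machines of [4] let several paths write into a common register, from which the output is read. We do not allow this, since with unrestricted shared memory $n$ paths asking one query each could pool $n$ function values. All our bounds refer to machines without shared registers.

## 3. Results

We begin by generalizing the classes of [4]. Let $X=\{0,\dots,n-1\}$. A *coloring* is a map $c\colon X\to\{0,1\}$, where 0 stands for red and 1 for blue. It is *mixed* if it uses both colors. For $s,t\ge1$ put

$$
g_{c,s,t}(x)=\begin{cases}2^s,&\text{if } x\in X \text{ and } c(x)=0,\\ 3^t,&\text{if } x\in X \text{ and } c(x)=1,\\ 0,&\text{if } x\notin X.\end{cases}
$$

We call $s$ the red *label* and $t$ the blue label.

**Definition 5.** A *rule* $F$ is defined on a set of colorings, called *admissible*, and assigns to each admissible $c$ a color $F(c)$ occurring in $c$. The class $\mathcal U(F)$ consists of all $f\in\mathcal R$ for which there are an admissible $c$ and $s,t\ge1$ such that

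1. $f$ agrees with $g_{c,s,t}$ on $X$, and
2. $\varphi_s=f$ if $F(c)=0$, and $\varphi_t=f$ if $F(c)=1$.

Nothing is required of the label of the losing color. In particular, it may be a program that never halts.

A projective plane of order $q\ge2$ has $m=q^2+q+1$ points and $m$ lines. Each line has $q+1$ points and each point lies on $q+1$ lines. Two points lie on exactly one line, and two lines share exactly one point. Take its points as $X$. Call a coloring admissible if it has a monochromatic line, and let $F_q(c)$ be the color of that line. This is well defined because any two lines meet. Then $\mathcal U(F_q)$ is the class $\mathcal U_m$ of [4].

**Lemma 1.** *In a projective plane of order $q$ the following holds.*

1. *A set of $j\ge1$ points meets at most $qj+1$ lines. In particular, every set of at most $q$ points misses some line.*
2. *If the blue points of a coloring form a proper subset of a line $L$, then there is a red line.*

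*Proof.* The first point meets $q+1$ lines. Each further point adds at most $q$ lines, since its line through the first point has been counted. This proves (1). For (2), take a red point of $L$ and any other line through it. ∎

We use the recursion theorem with parameters [12]: for every partial recursive $\psi$ there is a recursive $r$ such that $\varphi_{r(z)}(x)=\psi(r(z),z,x)$ for all $z,x$. We may assume $r(z)\ge1$, because by padding $\varphi_1,\varphi_2,\dots$ is again a Gödel numbering. In particular, there is a recursive function $\tau$ with positive values such that

$$
\varphi_{\tau(c,s)}=g_{c,s,\tau(c,s)}\qquad\text{for all colorings } c \text{ and all } s\ge 1. \tag{1}
$$

If $F(c)=1$, then the function in (1) belongs to $\mathcal U(F)$, whatever $s$ is. The same construction works with the colors exchanged.

Next we describe what a learner can compute once it knows both labels.

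**Definition 6.** Let $s,t\ge1$. A mixed admissible coloring $c$ is a *candidate* for $(s,t)$ if either $F(c)=0$ and $\varphi_s$ agrees with $g_{c,s,t}$ on $X$, or $F(c)=1$ and $\varphi_t$ agrees with $g_{c,s,t}$ on $X$. Agreement includes being defined on all of $X$.

**Lemma 2.** *For every rule $F$ the following holds.*

1. *Each pair $(s,t)$ has at most two candidates. If it has two, then $F$ takes different values on them.*
2. *There is an algorithm which, given $(s,t)$, enumerates its candidates without repetition.*
3. *If $f\in\mathcal U(F)$ has the mixed coloring $c$ and the labels $s,t$, then $c$ is a candidate for $(s,t)$.*

*Proof.* A candidate with $F(c)=0$ is determined by $\varphi_s$, and one with $F(c)=1$ by $\varphi_t$. This gives (1). For (2), run $\varphi_s$ and $\varphi_t$ on $X$ in parallel. Whenever one of them has converged on all of $X$, test the corresponding condition of Definition 6. Assertion (3) follows from Definition 5. ∎

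We fix one such enumeration algorithm and speak of the *first* and the *second* candidate. Their order depends only on $(s,t)$.

The classical lower bounds rest on the next lemma. A set $Q$ *certifies* an admissible coloring $c$ if $F(c')=F(c)$ for every admissible $c'$ that agrees with $c$ on $Q\cap X$.

**Lemma 3.** *Let $M$ learn $\mathcal U(F)$ nondeterministically. Then there is an $s\ge1$ with the following property. For every admissible $c$ with $F(c)=1$, every path of $M$ on $g_{c,s,\tau(c,s)}$ that produces an output has queried a set certifying $c$.*

*Proof.* By the recursion theorem there is a program $s\ge 1$ that acts as follows. It searches for admissible colorings $c,c'$ with $F(c)=1$ and $F(c')=0$, together with an outputting path of $M$ on $g_{c,s,\tau(c,s)}$, such that $c$ and $c'$ agree on all points of $X$ queried on this path. If the search succeeds, it computes $g_{c',s,\tau(c,s)}$ for the first triple found.

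Suppose the search succeeds. Then $g_{c,s,\tau(c,s)}$ and $\varphi_s=g_{c',s,\tau(c,s)}$ are different members of $\mathcal U(F)$. The path found occurs on both, so its output is incorrect for one of them. Hence the search fails, which is the assertion. ∎

Now we turn to the individual types of learners, starting with the deterministic ones.

**Theorem 1.** *There is a deterministic QIM learning $\mathcal U_m$ with $2q+1$ queries. There is a total deterministic QIM learning $\mathcal U_m$ with $\lceil4(q+1)\ln m\rceil$ queries.*

*Proof.* Let $c$ be the coloring of the target. The first machine queries a fixed line. If this line is monochromatic, it outputs its label. Otherwise it knows $s$ and $t$, and it computes the first candidate $a$, which exists by Lemma 2. It chooses a line $L$ that is monochromatic in $a$ and queries the at most $q$ points of $L$ not yet seen. If $c$ agrees with $a$ on $L$, then $F_q(c)=F_q(a)$. Otherwise $c$ is the second candidate and $F_q(c)=1-F_q(a)$. In both cases the machine outputs the label of the color $F_q(c)$.

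The second machine uses a frequency argument in the style of Fredman and Khachiyan [2]. Let $A$ be the set of lines on which no blue point has been seen, and $B$ the set of lines on which no red point has been seen. If $A$ is empty, then blue wins and its label is known. The case of empty $B$ is symmetric.

Otherwise let $\alpha_x$ and $\beta_x$ be the fractions of the lines in $A$ and in $B$ that contain $x$. Every line in $A$ shares an unqueried point with every line in $B$. Summing over the unqueried points, we get

$$
1\le\sum_x\alpha_x\beta_x\le\sum_x\min\{\alpha_x,\beta_x\}(\alpha_x+\beta_x)\le(2q+2)\max_x\min\{\alpha_x,\beta_x\}.
$$

The machine queries a point attaining the maximum. Either color multiplies $|A||B|$ by at most $1-1/(2q+2)$. Initially $|A||B|=m^2$, so after the stated number of queries $|A||B|<1$. The machine aborts on any answer not of the form $2^s$ or $3^t$ with $s,t\ge 1$, and so it is total. ∎

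The next result is due to Freivalds and Zeugmann [4, Theorems 11 and 12]. We include a proof to show that it does not depend on totality.

**Theorem 2.** *There is a total nondeterministic QIM learning $\mathcal U_m$ with $q+1$ queries. No nondeterministic QIM learns $\mathcal U_m$ with $q$ queries.*

*Proof.* For the upper bound, guess a line, query it, and output its label if it is monochromatic.

For the lower bound, let $c_L$ be the coloring whose blue points are exactly those of the line $L$. By Lemma 1(2), every set certifying $c_L$ contains $L$. Now apply Lemma 3. ∎

**Theorem 3.** *Let $q+1\le k\le2q+1$. No probabilistic QIM learns $\mathcal U_m$ with $k$ queries and probability greater than $(q(k-q)+1)/m$. If $k\ge q+3$, then probability $(k-q-1)/(q+1)$ can be achieved.*

*Proof.* Let $M$ be a probabilistic learner with $k$ queries. Take $s$ from Lemma 3, and put $f_L=g_{c_L,s,\tau(c_L,s)}$ for each line $L$. Every outputting path on $f_L$ queries all of $L$.

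Fix in advance the random choice after every history occurring in these $m$ finite trees. Follow the resulting deterministic strategy, answering $2^s$ on $X$ and 0 elsewhere, until it stops or has asked $k-q$ distinct points of $X$. This run is well defined: at most $q$ points of $X$ are answered during it, so by Lemma 1(1) it is an initial part of the run on some $f_L$.

Let $Q$ be the set of points of $X$ asked. If $L$ misses $Q$, then the run on $f_L$ begins in the same way. It either stops without a query in $L$ or has at most $q$ queries left, so it produces no output. By Lemma 1(1) the strategy therefore succeeds on at most $q(k-q)+1$ of the functions $f_L$. Averaging over the random choices proves the first assertion.

For the second, put $i=k-q-1\ge2$. Query a fixed line in random order until both colors have appeared or the line is exhausted. If it is monochromatic, output its label. If both colors appear within $i$ queries, check a monochromatic line of the first candidate as in Theorem 1, using at most $q+1$ further queries. Otherwise abort.

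Suppose the fixed line has $u\ge1$ red and $v\ge1$ blue points. It has $\binom ui+\binom vi\le\binom qi$ monochromatic $i$-subsets, as one sees by identifying a red point with a blue one. So the probability of success is at least $1-\binom qi/\binom{q+1}i=i/(q+1)$. ∎

**Corollary 1.** *Deterministic QIMs need exactly $2q+1$ queries to learn $\mathcal U_m$. Probabilistic QIMs need $3q/2+O(1)$ queries to learn it with a probability exceeding $1/2$.*

*Proof.* For $k=2q$ the upper bound in Theorem 3 is less than 1, so Theorem 1 is optimal. Both bounds in Theorem 3 pass $1/2$ at $k=3q/2+O(1)$. ∎

The second assertion addresses another question left open in [4]. For $q=2$ the first gives five queries, whereas [4, Theorem 3] states that seven are needed. The proof given there simulates the learner for arbitrary labels and assumes that it keeps responding. It is thus a lower bound for total machines.

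We come to the main result. One branch of the learner guesses that the point 0 has the winning color. The other branches examine one pair of points each, and together they correct this guess.

**Theorem 4.** *For every $n$ and every rule $F$ on $n$ points there is a QIM with integer amplitudes which, for every prime $p$, is a $p$-ultrametric QIM learning $\mathcal U(F)$ exactly with 2 queries.*

*Proof.* For an admissible coloring $c$ put

$$
\delta(c)=F(c)-c(0),\qquad \Pi(c)=\{(x,y)\in X^2\mid c(x)=0,\ c(y)=1\}.
$$

If $b$ is mixed, then every point occurs in some pair of $\Pi(b)$, so $\Pi(b)\subseteq\Pi(a)$ forces $a=b$. Hence

$$
\Pi(b)\setminus\Pi(a)\neq\emptyset\qquad\text{whenever } b \text{ is mixed and } a\ne b. \tag{2}
$$

Order the pairs lexicographically. Given $s,t\ge1$ and a pair $\pi$, the following procedure computes an integer $w(s,t,\pi)$ if it terminates.

1. Wait for the first candidate $a$ for $(s,t)$. Let $\pi_1$ be the least pair in $\Pi(a)$.
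2. If $\pi=\pi_1$, return $\delta(a)$. If $\pi\in\Pi(a)\setminus\{\pi_1\}$, return 0.
3. If $\pi\notin\Pi(a)$, wait for the second candidate $b$. Let $\pi_2$ be the least pair in $\Pi(b)\setminus\Pi(a)$, which exists by (2). Put $\varepsilon=1$ if $\pi_1\in\Pi(b)$, and $\varepsilon=0$ otherwise. Return $\delta(b)-\varepsilon\delta(a)$ if $\pi=\pi_2$, and 0 otherwise.

*Claim.* If $c$ is a candidate for $(s,t)$, then the procedure terminates for every $\pi\in\Pi(c)$, and

$$
\sum_{\pi\in\Pi(c)}w(s,t,\pi)=\delta(c). \tag{3}
$$

Since a candidate exists, Step 1 terminates. If $c=a$, then every $\pi\in\Pi(c)$ is handled in Step 2. So no call waits for a second candidate, and the sum is $\delta(a)$.

If $c\ne a$, then $c$ is the second candidate $b$ by Lemma 2(1), and Step 3 terminates as well. The pairs in $\Pi(b)\cap\Pi(a)$ contribute $\varepsilon\delta(a)$. The pairs in $\Pi(b)\setminus\Pi(a)$ contribute $\delta(b)-\varepsilon\delta(a)$. This proves the claim.

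Now we define the machine. It has one aborting leaf $\bot$, a leaf $R_s$ with output $s$ for each $s\ge 1$, and a leaf $B_t$ with output $t$ for each $t\ge 1$. The root has the following outgoing edges.

- One edge of amplitude 1 leads to the *default branch*. This branch queries 0. It goes to $R_s$ on the answer $2^s$, to $B_t$ on the answer $3^t$, and to $\bot$ otherwise.
- For each of the $n(n-1)$ pairs $\pi=(x,y)$ of distinct points, one edge of amplitude 1 leads to a *pair branch*.
- One edge of amplitude $-n(n-1)$ leads to $\bot$.

The branch for $\pi=(x,y)$ queries $x$ and $y$. It goes to $\bot$ unless the answers are $f(x)=2^s$ and $f(y)=3^t$ for some $s,t\ge1$. In that case it computes $w=w(s,t,\pi)$ and branches

$$
\text{to } B_t \text{ with amplitude } w,\qquad \text{to } R_s \text{ with amplitude } -w,\qquad \text{to } \bot \text{ with amplitude } 1.
$$

At every branching the amplitudes are integers with sum 1, and every path contains at most two queries.

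It remains to verify correctness. Let $f\in\mathcal U(F)$ have the coloring $c$.

If $c$ is not mixed, then all pair branches go directly to $\bot$, whose total amplitude is therefore 0. The default branch delivers amplitude 1 to the leaf of the only label present. This label is correct, because $F(c)$ occurs in $c$.

Let $c$ be mixed, with labels $s,t$. The procedure is called precisely for the pairs in $\Pi(c)$, always with the same $s,t$. By Lemma 2(3) and the claim, all these calls terminate. So the machine halts on $f$. Every pair branch delivers amplitude 1 to $\bot$, whose total amplitude is again 0. The only other leaves reached are $B_t$ and $R_s$. By (3) their total amplitudes are

$$
c(0)+\delta(c)=F(c)\qquad\text{and}\qquad 1-c(0)-\delta(c)=1-F(c),
$$

respectively. Hence the leaf of the winning color has total amplitude 1 and the other has total amplitude 0. By Definition 5 the output is a correct program for $f$. ∎

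For example, take the Fano plane with the lines $\{i,i+1,i+3\}$ modulo 7. Let the red points of the first candidate $a$ be $1,2,4$, and let those of the second candidate $b$ be $1,2$. Red wins in $a$ and blue wins in $b$. On both colorings the default branch chooses blue, and the pair $\pi_1=(1,0)$ moves its amplitude to red. If the true coloring is $b$, then the pair $\pi_2=(1,4)$ contradicts $a$. This branch therefore knows that a second candidate exists, computes it, and moves the amplitude back.

Next we show that for $\mathcal U_m$ neither the number of queries nor the halting behavior can be improved. The alternating sum in the proof is the usual argument that a conjunction has full nondeterministic degree (cf. [14]).

**Theorem 5.** *Let $M$ be a $p$-ultrametric QIM learning $\mathcal U_m$ with $k$ queries. Then $k\ge2$. If $M$ is total, then $k\ge q+1$.*

*Proof.* First we show that $k\ge q+1$ whenever $M$ halts on all functions $g_{c,s,t}$. This covers total machines.

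Suppose that $k\le q$, and fix a line $L$. For $Y\subseteq L$ let $d_Y$ be the coloring whose set of blue points is $L\setminus Y$. Then $F_q(d_\emptyset)=1$, while $F_q(d_Y)=0$ for $Y\ne\emptyset$ by Lemma 1(2).

Given $s\ge1$, put $t=\tau(d_\emptyset,s)$ and $g_Y=g_{d_Y,s,t}$. For a leaf $\ell$ let $A_\ell(Y)$ be the sum of the amplitudes of those paths on $g_Y$ that end in $\ell$ and contain at most $k$ queries. If $g_Y\in\mathcal U_m$, this is the total amplitude of $\ell$.

A path with at most $k$ queries leaves some $y\in L$ unqueried. It occurs on $g_Y$ if and only if it occurs on $g_{Y\triangle\{y\}}$, and its amplitude is the same in both cases. Its contributions to the following sum therefore cancel, and we obtain

$$
\sum_{Y\subseteq L}(-1)^{|Y|}A_\ell(Y)=0. \tag{4}
$$

By (1) we have $g_\emptyset\in\mathcal U_m$, so $A_\ell(\emptyset)\ne0$ for some output leaf $\ell$. By (4) there is a $Y\ne\emptyset$ with $A_\ell(Y)\ne0$. A pair $(\ell,Y)$ with both properties can be found effectively from $s$, because the trees are finite and being nonzero is semi-decidable.

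By the recursion theorem there is an $s\ge1$ such that $\varphi_s=g_Y$ for the pair $(\ell,Y)$ found from $s$. Then $g_Y\in\mathcal U_m$ as well. The output of $\ell$ must be correct for both $g_\emptyset$ and $g_Y$. These functions differ, a contradiction.

Now suppose that $k\le1$. It suffices to show that $M$ halts on every $g=g_{c,s,t}$. For each $x\in\mathbb N$ there is an $f\in\mathcal U_m$ with $f(x)=g(x)$. Indeed, if $g(x)=2^s$, apply (1) to the coloring whose only red point is $x$. The case $g(x)=3^t$ is symmetric, and for $x\notin X$ any of these functions will do.

The part of the tree before the first queries does not depend on the target, and it is finite. Below a query $x$, the tree on the corresponding $f$ is finite and contains no further query, so it coincides with the tree on $g$. All computations in these parts terminate. Thus $M$ halts on $g$, and the first part of the proof gives the contradiction $k\ge q+1$. ∎

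The bound for total machines is attained. Give each of the $m$ branches of the learner in Theorem 2 the amplitude 1 and its own leaves, and add an aborting branch of amplitude $1-m$.

Theorems 2, 4 and 5 together answer the question of Freivalds and Zeugmann.

**Corollary 2.** *For every projective plane of order $q\ge 2$ and every prime $p$, the least number of queries with which a $p$-ultrametric QIM learns $\mathcal U_m$ with $p$-probability 1 is 2. For nondeterministic QIMs it is $q+1$.*

For planes, the nondeterministic complexity is about the square root of the number of points. Other rules make it as large as possible.

**Corollary 3.** *For every $n\ge1$ there is a rule $F$, defined on all $2^n$ colorings, such that $\mathcal U(F)$ is exactly learnable with 2 ultrametric queries, while every nondeterministic QIM needs $n$ queries.*

*Proof.* Let blue win if and only if all points are blue. Every set certifying the all-blue coloring contains $X$. Apply Lemma 3 and Theorem 4. ∎

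**Comment.** Theorem 4 cannot be obtained from a query algorithm for the Boolean function $F$. Suppose $F$ is defined on all colorings, and a $k$-query machine chooses its steps and its rational amplitudes from the observed colors alone. Then the total amplitudes $P_0,P_1$ of its red and blue leaves are polynomials of degree at most $k$, and $F=P_1/(P_0+P_1)$. By [9, Theorem 4], such an $F$ has a decision tree of depth at most $16k^4$. So for $k=2$ these machines handle only rules of bounded decision tree depth.

Finally, we show that unbounded gaps remain if all learners must be total. The construction adapts a standard example, the singletons together with the empty set, which has interpolation degree one (cf. Moran and Rashtchian [11] for this notion).

**Theorem 6.** *For every prime $p$ the following holds.*

1. *For every $q$ as above, some subclass of $\mathcal U_m$ is exactly learnable by a total $p$-ultrametric QIM with 1 query, while nondeterministic QIMs need $q+1$ queries for it.*
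2. *Some class $\mathcal V\subseteq\mathcal R$ is exactly learnable by a total $p$-ultrametric QIM with 2 queries, while no nondeterministic QIM learns it with a bounded number of queries.*
3. *Every class learnable by a $p$-ultrametric QIM with 1 query is learnable by a deterministic QIM with a bounded number of queries. So the number 2 in (2) is optimal.*

*Proof.* For (1), choose $s\ge1$ by the recursion theorem such that $\varphi_s$ equals $2^s$ on $X$ and 0 elsewhere. Put $t_L=\tau(c_L,s)$. The subclass consists of $\varphi_s$ and the $m$ functions $\varphi_{t_L}$. These functions are distinct, and hence so are their programs.

The root sends amplitude 1 to the leaf $R_s$, amplitude 1 to a branch for each line $L$, and amplitude $-m$ to $\bot$. The branch for $L$ queries one point of $L$. If the answer is $3^{t_L}$, it sends the amplitudes $1,-1,1$ to $B_{t_L},R_s,\bot$, respectively. Otherwise it goes to $\bot$.

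On $\varphi_s$ no branch receives its special answer, and on $\varphi_{t_L}$ only the branch for $L$ does. So this total machine learns the subclass exactly. An outputting nondeterministic path on $\varphi_s$ must meet every line $L$, since otherwise it also occurs on $\varphi_{t_L}$. By Lemma 1(1) it contains at least $q+1$ queries.

For (2) and $0\le j\le n$, let $f_{n,j}(0)=n$. For $x\ge1$ let $f_{n,j}(x)=1$ if $x=j$, and $f_{n,j}(x)=0$ otherwise. Let $\mathcal V$ consist of all these functions. A program for $f_{n,j}$ is computable from $n$ and $j$.

The machine first queries 0 to obtain $n$. Then it proceeds as in (1), with $f_{n,0}$ in the role of $\varphi_s$ and with $n$ branches, the $j$th of which tests whether $f(j)=1$. On the other hand, an outputting nondeterministic path on $f_{n,0}$ must query all of $1,\dots,n$.

For (3), we may assume that the class is nonempty. The part of the tree before the first queries is then finite and independent of the target. A deterministic machine asks the finitely many queries occurring there and computes the whole tree. It then searches for an output leaf with nonzero total amplitude and returns its output. ∎

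## 4. Conclusions

We have determined the ultrametric query complexity of the classes $\mathcal U_m$ for all projective planes. It equals 2, while the nondeterministic and deterministic complexities are $q+1$ and $2q+1$. The upper bound uses no geometry. Two labels admit at most two candidate colorings, and a path that refutes the first candidate can safely wait for the second and cancel the error. Total machines cannot wait in this way and have no advantage on the full class $\mathcal U_m$, although their advantage on other classes is unbounded.

Two questions remain open. The first is how the ultrametric complexity depends on the rule when three or more colors are allowed. The second is whether total deterministic learners need on the order of $q\log q$ queries for $\mathcal U_m$.
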